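\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ber}{Ber}

\title{A Short Proof of Multi-group Agnostic PAC Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-group learner must find one predictor that competes, on each group in a collection $\cG$, with the best hypothesis for that group in a class $\cH$. The theorem of Rothblum and Yona says that, for unambiguous losses with uniform convergence, if such predictors always exist then they can be learned. Their proof reduces to a learning theorem for multi-sample outcome indistinguishability. We give a short, self-contained proof: take stochastic gradient steps on a single statistic and return a random iterate. The sample complexity is logarithmic in $|\cG|$ and $|\cH|$. On countable domains the proof does not need unambiguity. On arbitrary domains it uses, as the original proof implicitly does, the existence of exact solutions for finitely supported distributions. We show that this condition cannot be omitted.
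\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor with small loss on a population may serve parts of that population badly. Multi-group agnostic learning addresses this concern by fixing a collection $\cG$ of possibly overlapping groups and a benchmark class $\cH$. It asks for one predictor whose loss on each $g\in\cG$ is nearly as small as that of the best hypothesis in $\cH$ for $g$.

When the loss is an average over individuals, such a predictor always exists, and simple algorithms find it. Several losses used in algorithmic fairness, such as calibration error and penalties for treating similar people differently, are not \emph{decomposable} in this way. For some of them, two groups can make contradictory demands on their intersection. \citet{RY21} call a loss \emph{compatible} if this never happens. Their main theorem states that, for losses that are unambiguous and have uniform convergence, compatibility implies learnability.

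Their argument has three stages. It first shows that the loss is \emph{$f$-proper}: on every distribution it is minimized by $x\mapsto f(x,\E[y\mid x])$, for one fixed function $f$. It then builds a multi-sample distinguisher for each pair in $\cG\times\cH$ and analyzes its acceptance probability. Finally, it invokes a learning theorem for outcome indistinguishability (OI) \citep{DKRRY21}. The learning itself takes place inside that theorem, which rests on a reduction to single-sample distinguishers and a loop that searches for a successful distinguisher and corrects the predictor.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{A direct proof.} We summarize all groups and hypotheses in one statistic, which estimates the worst excess loss. The learner keeps a model of the labels, and updates it by the effect that flipping one label has on the statistic. This update is correct \emph{in expectation}, so there is no search for a successful distinguisher, no validation of an update, and no stopping rule. The analysis is two telescoping sums. Apart from Markov's inequality, its only outside ingredient is the Hoeffding bound on an expected maximum.

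\item \textbf{The scope of the theorem.} Compatibility is defined with an arbitrarily small slack $\eps>0$, but the original proof uses it with slack zero. The two conditions differ (Section~\ref{sec:multi}). With slack zero, we prove the theorem on every domain, which covers every loss for which the first stage of the original argument is valid. With positive slack, we prove it on every countable domain, even without unambiguity. In the remaining case, positive slack on an uncountable domain, we show that the statement is false in general.
\end{enumerate}

\subsection{Related work}

The closest work is \citet{RY21}, and we know of no other proof for general losses. We keep two of their ideas: predicting optimally for a learned model of the labels, and using singleton groups to identify the optimal prediction. For decomposable losses, simpler algorithms and much better rates are known \citep{BL20,TH22,GKR22,BHHLZ25,Oko26}. Those analyses rely on the loss being an average over examples. Weighting a group's excess loss by its mass, as we do, is common in that literature.

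Our tools are standard. \citet[Section~2.2]{DKRRY21} use a hybrid argument to relate multi-sample and single-sample OI. The squared-distance potential is familiar from \citet{TTV09} and \citet{HKRR18}, and we use it in the form of online gradient descent \citep{Zin03}, with the usual conversion to a random iterate. No-regret treatments of multicalibration appear in \citet{HJZ23} and \citet{DLLT23}. The simplification here comes from using one random hybrid of one statistic directly as a stochastic gradient. Our counterexample is inspired by the EMX problem of \citet{BHMSY19} and by the Baire category argument that \citet{Har19} applied to it.

\paragraph{Discussion.} The theorem asserts a polynomial sample complexity, and we have not optimized the polynomial. Our bound is linear in $\log(|\cG||\cH|)$, but its dependence on accuracy, confidence and group mass is worse than that of the OI reduction (see \citealp{TH22} for a corrected form of the latter). We make no claim about running time.

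\paragraph{Organization.} Sections~\ref{sec:prelims} and~\ref{sec:multi} give the definitions. Section~\ref{sec:main} derives the theorem from three lemmas, which are proved in Appendices~\ref{app:stat}--\ref{app:learn}. Appendix~\ref{app:counter} contains the counterexample and is not used in the proof.

\section{Preliminaries}
\label{sec:prelims}

\textbf{Setup and notation.} Examples lie in $\X\times\{0,1\}$, where $\X\subseteq\mathbb{R}^d$. Predictors are functions $\X\to[0,1]$, and groups are subsets of $\X$. Given a distribution $\mu$ on $\X$ and a function $p:\X\to[0,1]$, let $\D(\mu,p)$ be the law of $(x,y)$ with $x\sim\mu$ and $y\sim\Ber(p(x))$. The unknown data distribution is always $\D=\D(\mu,q)$, while $P$ denotes an arbitrary distribution on examples. We write $P(g)$ for the probability that $x\in g$, and $P_g$ for $P$ conditioned on this event. A sample used in place of a distribution stands for its empirical distribution.

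Learners may be randomized. On uncountable domains we make the usual measurability conventions: groups, predictors, empirical losses and the function $f$ of Definition~\ref{def:unamb} are Borel, and a learner's prediction is a Borel function of its sample, its coins and the query point.

We use the following consequence of Hoeffding's lemma \citep[Lemma~2.2 and Section~2.5]{BLM13}. If each of $Z_1,\dots,Z_M$ is an average of $r$ independent $[-1,1]$-valued random variables, then
\begin{equation}
\label{eq:hoeffding}
\E\max_{u\le M}|Z_u-\E Z_u|\le\sqrt{2\ln(2M)/r}.
\end{equation}

\subsection{General loss functions}

A loss $L$ assigns a number $L_P(h)\in[0,1]$ to each distribution $P$ and predictor $h$. This number depends on $h$ only through its values on the support of $P$. For a finite class $\cH$, let $L_P(\cH)=\min_{h\in\cH}L_P(h)$. The next two conditions are those of \citet{RY21}.

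\begin{definition}[Unambiguity]
\label{def:unamb}
$L$ is \emph{unambiguous} if, for all $x\in\X$ and $v\in[0,1]$, exactly one prediction at $x$ minimizes the loss on the distribution concentrated at $x$ with label $\Ber(v)$. We call this prediction $f(x,v)$.
\end{definition}

\begin{definition}[Uniform convergence]
$L$ has \emph{uniform convergence} if there is a function $m^{UC}_L(\eps,\delta,N)$, bounded by a polynomial in $1/\eps$, $1/\delta$ and $\log N$, such that for every $P$, every finite $\cH$ and every $j\ge m^{UC}_L(\eps,\delta,|\cH|)$,
\[
\Pr_{S\sim P^j}\Big[\max_{h\in\cH}|L_S(h)-L_P(h)|>\eps\Big]\le\delta.
\]
\end{definition}

\section{Agnostic PAC with multiple groups}
\label{sec:multi}

A predictor $h$ is \emph{$\eps$-competitive} on a group $g$ under $P$ if $L_{P_g}(h)\le L_{P_g}(\cH)+\eps$. Compatibility asks that competitive predictors exist, and learnability asks that they can be found from samples.

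\begin{definition}[Compatibility]
$L$ is \emph{compatible} if for every $P$, all finite $\cH$ and $\cG$, and every $\eps>0$, some predictor is $\eps$-competitive under $P$ on all $g\in\cG$ with $P(g)>0$. We say that compatibility is \emph{exact} if, for finitely supported $P$, this also holds with $\eps=0$.
\end{definition}

\begin{definition}[Learnability]
$L$ is \emph{multi-group learnable} if there is a learner with the following guarantee for every $\D$. Given $\eps,\delta,\gamma\in(0,1)$ and finite $\cH$ and $\cG$, it draws $\mathrm{poly}(1/\eps,1/\delta,1/\gamma,\log|\cH|,\log|\cG|)$ examples from $\D$. With probability at least $1-\delta$, its output is $\eps$-competitive under $\D$ on all $g\in\cG$ with $\D(g)\ge\gamma$.
\end{definition}

\citet{RY21} do not list exactness as a hypothesis, but their Lemma~4.3 uses it: from near-optimality on the group $\{x\}$, the proof infers that the prediction at $x$ is the minimizer itself. To see the difference, take a two-point domain and
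\[
L_P(h)=\E_{x,x'}\big[h(x)+\mathbf{1}\{h(x)=0\text{ and }x\ne x'\}\big],
\]
where $x,x'$ are independent draws from the marginal of $P$. This loss is unambiguous with $f\equiv0$, and it is compatible because $h\equiv\eps$ always has loss $\eps$. It is not $f$-proper, since $h\equiv0$ has loss $1/2$ when the marginal is uniform.

Every $f$-proper loss is exactly compatible, because $x\mapsto f(x,\E[y\mid x])$ is optimal on all groups at once. Thus exactness excludes no loss to which the original argument applies. It is also automatic for compatible losses that are lower semicontinuous in the predictions, by compactness of $[0,1]^{\mathrm{supp}(P)}$. In general, however, it cannot be left out.

\begin{proposition}
\label{prop:counter}
On some uncountable $\X\subseteq\mathbb{R}$ there is an unambiguous, compatible loss with uniform convergence that is not multi-group learnable.
\end{proposition}

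In the example, two groups can be reconciled only by naming a meager set that carries most of the distribution. Such a set always exists, but it cannot be found from a sample. Appendix~\ref{app:counter} gives the proof.

\section{Compatibility $\Longrightarrow$ Learnability via gradient steps}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $L$ be a compatible loss with uniform convergence. Then $L$ is multi-group learnable in each of the following cases:
\begin{enumerate}
\item[(a)] $L$ is unambiguous and its compatibility is exact;
\item[(b)] $\X$ is countable.
\end{enumerate}
\end{theorem}

Fix $\eps,\delta,\gamma,\cH,\cG$, and add the empty group to $\cG$. For $g\in\cG$ and $h'\in\cH$, define the weighted excess loss and its worst case by
\[
\Delta^{g,h'}_P(h)=P(g)\big(L_{P_g}(h)-L_{P_g}(h')\big),
\qquad
R_P(h)=\max_{g,h'}\Delta^{g,h'}_P(h),
\]
with $\Delta^{g,h'}_P(h)=0$ when $P(g)=0$. Then $\Delta^{g,h'}_P(h)\in[-1,1]$ and $R_P(h)\in[0,1]$. It suffices to find $h$ with $R_\D(h)\le\eps\gamma$. Set
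\[
\alpha=\frac{\eps\delta\gamma}{15},\qquad
k=m^{UC}_L\Big(\frac\alpha2,\frac\alpha2,1\Big),\qquad
n=\Big\lceil\frac k\alpha\Big\rceil,\qquad
r=\Big\lceil\frac{2\ln(2|\cG||\cH|)}{\alpha^2}\Big\rceil,\qquad
m=nr.
\]
Split a sample $S$ of $m$ examples into consecutive blocks $B_1,\dots,B_r$ of size $n$. Our statistic is
\[
W(h,S)=\max_{g,h'}\ \frac1r\sum_{j=1}^r\Delta^{g,h'}_{B_j}(h).
\]
Changing one example affects one block, so it changes $W$ by at most $2/r$.

A \emph{rule} assigns a predictor $h_p$ to each model $p:\X\to[0,1]$ of the labels. The three lemmas below say that $W$ estimates $R$, that some rule does well whenever its model is correct, and that one can learn a model whose predictor does nearly as well on the real labels as on the modeled ones.

\begin{lemma}
\label{lem:stat}
For all $P,h,g,h'$,
\begin{align}
\big|\E_{B\sim P^n}\Delta^{g,h'}_B(h)-\Delta^{g,h'}_P(h)\big|&\le2\alpha,\label{eq:block}\\
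\big|\E_{S\sim P^m}W(h,S)-R_P(h)\big|&\le3\alpha.\label{eq:stat}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:rule}
The learner can choose a rule that, with probability at least $1-\alpha$, satisfies $R_{\D(\mu,p)}(h_p)\le7\alpha$ for all $p$. This takes no examples in case (a), and $O(n^4/\alpha^3)$ examples in case (b).
\end{lemma}

\begin{lemma}
\label{lem:learn}
For every rule, the model $p$ returned by Algorithm~\ref{alg} satisfies
\[
\E\big[R_\D(h_p)-R_{\D(\mu,p)}(h_p)\big]\le7\alpha.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the rule of Lemma~\ref{lem:rule}, run Algorithm~\ref{alg} on fresh examples, and output $h_p$. Since $R\le1$, the last two lemmas give $\E R_\D(h_p)\le(7\alpha+\alpha)+7\alpha=\eps\delta\gamma$. Since $R\ge0$, Markov's inequality gives $R_\D(h_p)\le\eps\gamma$ with probability at least $1-\delta$. The algorithm runs for $T=\lceil4n^2/\alpha^2\rceil$ rounds, so the number of examples is
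\[
Tm+O(n^4/\alpha^3)=O\Big(\alpha^{-7}k^3\big(k+\log(|\cG||\cH|)\big)\Big),
\]
where $k$ is polynomial in $1/\alpha$ and does not depend on $\cG$ or $\cH$.
\end{proof}

\begin{algorithm}[h]
\caption{Learning a model for a rule $p\mapsto h_p$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $T=\lceil4n^2/\alpha^2\rceil$ and $p_1\equiv0$.
\FOR{$t=1,\dots,T$}
\STATE Draw a fresh sample $S=((x_j,y_j))_{j\le m}$ from $\D^m$ and a uniform $i\in\{1,\dots,m\}$.
\STATE For every $j>i$, redraw $y_j\sim\Ber(p_t(x_j))$.
\STATE Writing $S^{x,y}$ for $S$ with its $i$th example replaced by $(x,y)$, define
\[
c_t(x)=\tfrac r2\big(W(h_{p_t},S^{x,1})-W(h_{p_t},S^{x,0})\big)\in[-1,1].
\]
\STATE Let $p_{t+1}$ be $p_t+c_t/\sqrt T$, clipped pointwise to $[0,1]$.
\ENDFOR
\RETURN $p_t$ for a uniform $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Lemmas~\ref{lem:stat} and~\ref{lem:rule}}

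A group with many examples in a block is estimated well, and a group with few has little weight. So we never have to argue that a group is well represented. Averaging over blocks then controls all pairs $(g,h')$ at once.

In case (a), the rule is $h_p(x)=f(x,p(x))$: once singletons are among the groups, no other predictor can be competitive. In case (b), we apply compatibility to all subsets of a smoothed empirical marginal. A suitable random subset imitates the true marginal, so a predictor that is good on all subsets is good under $\mu$.

\subsection{Overview of Lemma~\ref{lem:learn}}

The algorithm moves $p_t(x)$ toward the label that makes the current predictor look worse. Because the position $i$ is random, the expected correlation of $c_t$ with $q-p_t$ is exactly $1/(2n)$ times the gap between the means of $W$ on real and on modeled labels. Gradient steps keep the average correlation below $1/\sqrt T$, so the average gap is small.

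\newpage
\appendix

\section{Proof of Proposition~\ref{prop:counter} (exactness cannot be omitted)}
\label{app:counter}

Besides the Baire category theorem, we use two facts from \citet[Theorems~15.6 and~8.41]{Kec95}. Any two uncountable standard Borel spaces are Borel isomorphic. A Borel subset of a product of two Polish spaces is meager if all its sections in one coordinate are meager (Kuratowski--Ulam).

\paragraph{The loss.} Let $Z=\N^\N$ and $\X=\{1,2,3\}\times Z$. Continued fractions identify $\X$ with the irrationals in $(1,4)$. Call the three copies of $Z$ \emph{layers}, and let $g_1=\{1,2\}\times Z$ and $g_2=\{2,3\}\times Z$. For $b\in Z$, put
\[
K_b=\{(i,z)\in\X: z_j\le b_j\text{ for all but finitely many }j\}.
\]
This set is meager, being a countable union of closed sets with empty interior. Every distribution on $\X$ gives mass one to some $K_b$: choose $b_j$ with $\Pr[z_j>b_j]\le2^{-j}$ and apply Borel--Cantelli.

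Identify the prediction space $[0,1]$, by a Borel isomorphism, with
\[
\{\star\}\sqcup\big((\{g_1,g_2\}\sqcup Z)\times(0,1]\big).
\]
Each prediction \emph{names} a set and has a \emph{price}. The prediction $(g_i,c)$ names $g_i$ and the prediction $(b,c)$ names $K_b$, both at price $c$. The prediction $\star$ names $\emptyset$ at price $0$. To define $L_P(h)$, draw $x,x'$ independently from the marginal of $P$. Charge the price of $h(x)$ if $x'=x$ or $x'$ lies in the set named by $h(x)$, and charge $1$ otherwise. The loss is the expected charge.

On a one-point marginal the loss is the price, so $\star$ is the unique minimizer and $L$ is unambiguous. If $P(K_b)=1$, the constant prediction $(b,\eps)$ has loss $\eps$ on every group of positive mass, so $L$ is compatible. For $S\sim P^j$, the mean of $L_S(h)$ is within $1/j$ of $L_P(h)$, and one example changes $L_S(h)$ by at most $2/j$. McDiarmid's inequality gives $\Pr[|L_S(h)-\E L_S(h)|>t]\le2e^{-jt^2/2}$, and a union bound gives uniform convergence.

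\paragraph{No learner succeeds.} Let $\cG=\{g_1,g_2\}$, and let $\cH$ consist of the constant predictors $(g_1,\frac1{16})$ and $(g_2,\frac1{16})$. All labels will be $0$. Consider any learner for $\eps=\frac1{32}$ and $\delta=\gamma=\frac12$ that uses $N\ge1$ examples.

For $S\in\X^N$ and $x\in\X$, let $\beta_j(S,x)$ be the least $u\in\N$ such that, with probability at most $2^{-j}$ over its coins, the learner trained on $S$ predicts at $x$ some $(b,c)$ with $b_j>u$. The map $\beta$ is Borel. By Borel--Cantelli, the set named at $x$ is almost surely $g_1$, $g_2$, or a subset of $K_{\beta(S,x)}$.

There is a set $U$ of $3N$ points, $N$ in each layer, such that
\[
U\cap K_{\beta(S,x)}\subseteq S\cup\{x\}\qquad\text{for all }S\in U^N,\ x\in U.
\]
Indeed, view the choice of points as an element of $Z^{3N}$. Fix the indices of the points forming $(S,x)$, and an index different from all of these. The choices for which the point with this last index lies in $K_{\beta(S,x)}$ form a Borel set with meager sections in that coordinate, hence a meager set. There are finitely many index patterns, and the choices in which two points coincide are also meager. By the Baire category theorem, some choice avoids all these sets.

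Let $\D$ be uniform on $U$. Both groups have mass $2/3$ and benchmark loss at most $\frac1{16}$. Almost surely, at each of the $N$ middle-layer points $x$, the output $h$ names a set that misses at least $N$ of the $2N$ outer-layer points $x'$. Each such pair $(x,x')$ is charged $1$ and has probability $1/(2N)^2$ in one of the two groups. Hence $L_{\D_{g_1}}(h)+L_{\D_{g_2}}(h)\ge\frac14$, and some group has loss at least $\frac18>\frac1{16}+\eps$. The learner fails with probability one. \qed

\section{Proof of Lemma~\ref{lem:stat} (uniform convergence $\to$ a statistic)}
\label{app:stat}

By the choice of $k$, the empirical loss of a fixed predictor on $k$ or more independent examples from any distribution has expected error at most $\alpha/2+\alpha/2=\alpha$.

Let $J$ be the number of examples of $B$ in $g$. Given $J$, these are independent draws from $P_g$. The case $P(g)=0$ is trivial, and otherwise
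\[
\Big|\E\big[\Delta^{g,h'}_B(h)\mid J\big]-\frac Jn\big(L_{P_g}(h)-L_{P_g}(h')\big)\Big|\le2\alpha.
\]
For $J\ge k$ this follows from the previous paragraph, applied to $h$ and $h'$. For $J<k$, both terms are at most $J/n\le\alpha$ in absolute value. Since $\E[J/n]=P(g)$, averaging over $J$ proves~\eqref{eq:block}.

Now $W(h,S)$ is the maximum of $|\cG||\cH|$ averages, each over $r$ independent blocks. By~\eqref{eq:hoeffding}, its expectation is within $\alpha$ of the maximum of their means. By~\eqref{eq:block}, that maximum is within $2\alpha$ of $R_P(h)$. This proves~\eqref{eq:stat}. \qed

\section{Proof of Lemma~\ref{lem:rule} (compatibility $\to$ a rule)}
\label{app:rule}

The two cases are independent. In each, once $p,g,h'$ are fixed, we abbreviate $\Delta^{g,h'}_P(h_p)$ to $\Delta_P$.

\paragraph{Case (a).} Let $h_p(x)=f(x,p(x))$, and fix $p,g,h'$. First consider $P=\D(\rho,p)$ with $\rho$ finitely supported. Apply exact compatibility to $P$, the class $\{h_p,h'\}$, and the groups $g$ and $\{x\}$ for $x\in\mathrm{supp}(\rho)$. The resulting predictor is at least as good as $h_p$ on every singleton, so by unambiguity it equals $h_p$ on the support. It is also at least as good as $h'$ on $g$ if $P(g)>0$. Hence $\Delta_P\le0$, and $\E_{B\sim P^n}\Delta_B\le2\alpha$ by~\eqref{eq:block}.

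Now let $\rho$ be the empirical distribution of $s$ independent draws from $\mu$, and average over $\rho$. As $s\to\infty$, the probability that $B$ uses $n$ different draws tends to one, and conditioned on this event $B\sim\D(\mu,p)^n$. So $\E_{B\sim\D(\mu,p)^n}\Delta_B\le2\alpha$, and~\eqref{eq:block} gives $\Delta_{\D(\mu,p)}\le4\alpha$. \qed

\paragraph{Case (b).} Identify $\X$ with a subset of $\N$. Let $\theta=\alpha/(4n^2)$, and draw $s=\lceil2/(\alpha\theta^2)\rceil$ points from $\mu$, with empirical distribution $\hat\mu$. Let $F$ be the finite set of all points of $\X$ up to the largest one drawn, and put $\nu(x)=\hat\mu(x)+\theta$ for $x\in F$. For nonempty $A\subseteq F$, let $\nu_A$ be the distribution on $A$ proportional to $\nu$. By compatibility, we can choose $h_p$ to be $\alpha$-competitive with $\cH$ under $\D(\nu_F,p)$ on every nonempty subset of $F$.

A further draw from $\mu$ exceeds all $s$ points with probability at most $1/(s+1)$, so $\E\mu(\X\setminus F)\le1/s$. Also $\E\sum_x(\hat\mu(x)-\mu(x))^2\le1/s$. By Markov's inequality, with probability at least $1-\alpha$,
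\[
\mu(F)\ge1-\theta\qquad\text{and}\qquad\mu(x)\le\nu(x)\le\mu(x)+2\theta\quad\text{for all }x\in F.
\]
Assume this, and fix $p,g,h'$. For $\mathbf{x}\in\X^n$, let $\phi(\mathbf{x})\in[0,2]$ be the mean of $1+\Delta_B$ when $B$ consists of the points $\mathbf{x}$ with independent labels drawn according to $p$. For every nonempty $A\subseteq F$ we have $\Delta_{\D(\nu_A,p)}\le\alpha$, because $A\cap g$ is a subset of $F$. By~\eqref{eq:block}, the weights $w=\nu\mathbf{1}_A$ therefore satisfy
\begin{equation}
\label{eq:subsets}
\sum_{\mathbf{x}\in F^n}\phi(\mathbf{x})\prod_{i=1}^n w(x_i)\le(1+3\alpha)\sum_{\mathbf{x}\in F^n}\prod_{i=1}^n w(x_i).
\end{equation}
This also holds for $A=\emptyset$.

Put each $x\in F$ into $A$ independently with probability $\mu(x)/\nu(x)$. Then $\E\prod_iw(x_i)=\prod_ib_i$, where $b_i=\nu(x_i)$ if $x_i\in\{x_1,\dots,x_{i-1}\}$ and $b_i=\mu(x_i)$ otherwise. Since $b_i\ge\mu(x_i)$ and $\mu^n(F^n)\ge1-n\theta$, the left side of~\eqref{eq:subsets} has mean at least $\E_{\mu^n}\phi-2n\theta$. For fixed $x_1,\dots,x_{i-1}$ we have $\sum_{x_i\in F}b_i\le1+2n\theta$, so the sum on the right has mean at most $(1+2n\theta)^n\le e^{\alpha/2}\le1+\alpha$. As $\alpha\le1/15$,
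\[
1+\E_{B\sim\D(\mu,p)^n}\Delta_B=\E_{\mu^n}\phi\le(1+3\alpha)(1+\alpha)+\alpha/2\le1+5\alpha.
\]
Now~\eqref{eq:block} gives $\Delta_{\D(\mu,p)}\le7\alpha$. \qed

\section{Proof of Lemma~\ref{lem:learn} (a rule $\to$ learnability)}
\label{app:learn}

Inner products and norms are those of $L^2(\mu)$. Fix a round $t$ and condition on the earlier rounds. For $0\le i\le m$, let $a_i$ be the mean of $W(h_{p_t},S)$ when the first $i$ examples of $S$ come from $\D=\D(\mu,q)$ and the rest from $\D(\mu,p_t)$, all independently. The experiments defining $a_i$ and $a_{i-1}$ differ only in whether the $i$th label is $\Ber(q(x_i))$ or $\Ber(p_t(x_i))$. So, with $S$ as drawn by the algorithm for index $i$,
\[
a_i-a_{i-1}
=\E_S\E_{x\sim\mu}\Big[\big(q(x)-p_t(x)\big)\big(W(h_{p_t},S^{x,1})-W(h_{p_t},S^{x,0})\big)\Big]
=\frac2r\,\E\big[\langle q-p_t,c_t\rangle\mid i\big].
\]
Summing over the $m=nr$ equally likely values of $i$ gives $a_m-a_0=2n\E\langle q-p_t,c_t\rangle$. Applying~\eqref{eq:stat} to $a_m$ and $a_0$, we get
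\begin{equation}
\label{eq:gap}
R_\D(h_{p_t})-R_{\D(\mu,p_t)}(h_{p_t})\le6\alpha+2n\E\langle q-p_t,c_t\rangle.
\end{equation}

Clipping to $[0,1]$ cannot increase the distance to $q$, and $|c_t|\le1$. Hence, in every run,
\[
\|q-p_{t+1}\|^2\le\|q-p_t\|^2-\frac2{\sqrt T}\langle q-p_t,c_t\rangle+\frac1T.
\]
Summing over $t$ and using $\|q-p_1\|\le1$ gives $\frac1T\sum_t\langle q-p_t,c_t\rangle\le1/\sqrt T$. Finally, average~\eqref{eq:gap} over the earlier rounds and over $t$:
\[
\E\big[R_\D(h_p)-R_{\D(\mu,p)}(h_p)\big]\le6\alpha+\frac{2n}{\sqrt T}\le7\alpha.
\]
This proves the lemma. \qed

\end{document}
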